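# Gaussian Mixtures That Share the Most Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The first $4k-2$ moments determine a mixture of $k$ univariate Gaussians, and examples show that $4k-3$ do not. We ask what all of the examples are. We show that pairs of distinct mixtures sharing $4k-3$ moments are classified by rooted plane trees. The components are the vertices, the variances may be any positive numbers decreasing away from the root, and these data determine the pair up to translation. The pairs therefore form $\frac{1}{2k-1}\binom{2k-1}{k}^2$ disjoint open cells of dimension $2k+1$. We deduce this from an existence and uniqueness theorem for quadrature rules whose nodes are Gaussians of prescribed, unequal variances. We also show that if the variances are known and the largest occurs $a$ times, then exactly $4k-2a-1$ moments are needed. Finally, we show that the moment equations with generic known variances have $(2k+1)^{k-1}$ complex solutions. Under an explicit positivity condition on the data, exactly $(2k-1)!!$ solutions are real and exactly $k!$ are mixtures.

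## 1. Introduction

**Background.** Pearson [1] fitted a mixture of two Gaussians to five moments, found two candidates, and used a sixth moment to choose between them. Kalai, Moitra, and Valiant [2] proved that six moments always suffice, and Moitra and Valiant [3] proved that $4k-2$ suffice for $k$ components. Gandhi and Borns-Weil [4] showed that this is sharp, using two mixtures whose components all have the same mean. We call two distinct mixtures of at most $k$ Gaussians an *extremal pair* if their first $4k-3$ moments agree. Moment matching of this kind underlies lower bounds for learning mixtures [5, 6, 7].

It was conjectured in [4] that $3k$ moments suffice when the means are distinct. A recent preprint [8, Theorem 5] constructs extremal pairs with distinct means and distinct variances, so the conjecture fails for $k\ge3$. In a related direction, Zhang and Zhang [9] determined how many moments a mixture can share with a single Gaussian. These results give sharp bounds and particular examples. To our knowledge, the set of all extremal pairs has not been studied.

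A second line of work counts solutions of moment equations. With all parameters unknown, the count up to relabeling is $9$ for $k=2$ and $225$ for $k=3$ [1, 10]. Lindberg, Améndola, and Rodriguez [11] treat all $k$ when the weights are known. When the weights are unknown and the variances are known and equal, the problem is classical Gaussian quadrature. Existence and uniqueness for quadrature have been extended to multiple nodes [12] and to averages over non-overlapping intervals of prescribed lengths [13]. We need a version in which the nodes are Gaussians and the weights may have either sign.

**Our results.** In Section 2, we examine the case of equality in the heat equation argument of [2, 3] and extract a plane forest from it. In Sections 3 and 4, we prove that every forest occurs exactly once for every compatible choice of variances. In Section 5, we deduce our main result. A *plane tree* is a rooted tree in which the children of each vertex are ordered.

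**Theorem 5.1, Restated.** *Unordered extremal pairs correspond bijectively to triples consisting of*

1. *a plane tree with $k$ vertices of even depth and $k$ of odd depth,*
2. *a positive variance for each vertex, strictly smaller than that of its parent, and*
3. *a mean for the root.*

*The two mixtures consist of the vertices of even and of odd depth.*

There are $1,3,20,175,\dots$ such trees. The examples of [4] belong to just one of them, the path. Our quadrature theorem also shows how little it can help to know the variances.

**Theorem 5.4, Restated.** *If the $k$ variances are known and the largest occurs exactly $a$ times, then $4k-2a-1$ moments are necessary and sufficient to determine the mixture.*

Thus knowing $k$ distinct variances saves only one moment. In Section 6, we count the solutions of the first $2k-1$ moment equations when the variances are known, obtaining the numbers $(2k+1)^{k-1}$, $(2k-1)!!$, and $k!$ (Theorem 6.1).

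## 2. Sign Changes and Forests

In this section, we attach a forest to each combination of Gaussians that has as many vanishing moments as possible.

For a linear functional $G$ on polynomials, write $M_j(G)=G(x^j)$, and let $\operatorname{ord}G$ be the least $j\ge0$ with $M_j(G)\neq0$. Measures and densities act by integration. Define $\varphi_{\mu,v}$ by
$$\sum_{j\ge0} M_j(\varphi_{\mu,v})\frac{t^j}{j!}=e^{\mu t+vt^2/2}.$$
For real $\mu$ and $v>0$ this is the Gaussian density, but the functional makes sense for all complex $\mu,v$. Adding a constant to all means, or to all variances, does not change the order of a linear combination.

Let $Z(f)$ be the number of real zeros of $f$, with multiplicity. For a signed measure $\nu$, let $S(\nu)$ be its number of sign changes: the least $q$ such that $\mathbb R$ splits into $q+1$ intervals, possibly points, on each of which $\nu\ge0$ or $\nu\le0$. Passing to a continuous pointwise limit of continuous functions cannot increase $S$. We use the following classical fact [14].

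**Fact 2.1.** *If $\nu$ is a nonzero signed measure with all moments finite, then $\operatorname{ord}\nu\le S(\nu)$, and $Z(\nu*\varphi_{0,t})\le S(\nu)$ for $t>0$.*

Fix $v_0\in\mathbb R$ and finitely supported probability measures $\lambda_1,\dots,\lambda_l$, each supported strictly to the left of the next. Put $\rho_h=\int\varphi_{x,v_0}\,d\lambda_h(x)$. Until Section 6, a *combination* is an expression
$$G=\sum_{h=1}^l b_h\rho_h+\sum_{i=1}^n c_i\varphi_{\mu_i,v_i}\tag{1}$$
with real parameters, in which $v_i<v_0$, the *nodes* $(\mu_i,v_i)$ are distinct, and some coefficient is nonzero. For $s<v_0$, let $G_s$ be the function obtained by discarding the terms with $v_i\le s$ and subtracting $s$ from all remaining variances, including $v_0$. As $s$ decreases, $G_s$ evolves by the heat equation, and a point mass $c_i\delta_{\mu_i}$ is added as $s$ passes $v_i$.

The next lemma is the argument of [2, 3], extended to allow derivatives.

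**Lemma 2.2.** *Let $l\ge0$ and $H=\sum_h b_h\rho_h+\sum_i(c_i+d_i\partial_\mu)\varphi_{\mu_i,v_i}$, with nodes as in (1) and real coefficients not all zero.*

*(a) If $s<t<v_0$ and $H_t\ne0$, then $Z(H_s)\le S(H_t)+2\,\#\{i:s<v_i\le t\}$.*

*(b) If $s$ is below all the variances, then $H_s\neq0$ and $\operatorname{ord}H\le Z(H_s)\le2n+l-1$. If $l=0$ and all $d_i=0$, the bound improves to $2n-2$.*

*Proof.* Gaussian convolution is injective on tempered distributions, and a distribution with finite support cannot cancel a continuous function. So $H_s\neq0$ once a nonzero term has been added.

Suppose that $H_u\ne0$ and $v_i=u$. Adding a point mass to $H_u$ creates at most two sign changes. If $d_i\ne0$, the added term is a limit, as $\eta\to0^+$, of two point masses of opposite signs at $\mu_i+\eta$ and $\mu_i+2\eta$. The analytic function $H_u$ has constant sign on $(\mu_i,\mu_i+3\eta)$ for small $\eta$, so these masses together create at most two sign changes. Convolving and letting $\eta\to0$ proves (a) with $S(H_s)$ on the left. Fact 2.1, applied to $H_{s'}$ with $s'$ slightly above $s$, replaces $S$ by $Z$.

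For (b), note that $S(\sum b_h\lambda_h)\le l-1$ if some $b_h\neq0$. Otherwise, suppose that $r$ nonzero terms have the largest variance. Their sum starts as a limit of measures with $2r$ atoms, and so contributes at most $2r-1$ sign changes, or $r-1$ if all $d_i=0$. Now apply (a). □

**Definition 2.3.** Let $l\ge1$ and $D=2n+l-1$. A combination (1) is *extremal* if $\operatorname{ord}G\ge D$.

By Lemma 2.2, an extremal combination has order exactly $D$, and none of its coefficients vanish. Moreover, no sign change can ever be lost, so
$$G_s\text{ has exactly }l-1+2\,\#\{i:v_i>s\}\text{ zeros, all simple.}\tag{2}$$

Let $G$ be extremal, and call the components of $\{G_s\ne0\}$ *sign intervals*. While $s$ meets no $v_i$, the zeros move smoothly and stay distinct, by (2). Initially there are $l$ sign intervals, and we say that the $h$th is *owned* by root $h$. The $b_h$ must alternate in sign and $\rho_l$ dominates at $+\infty$, so this interval has the sign of $b_h$.

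Now let $u$ be one of the $v_i$. The measure $G_u+\sum_{v_i=u}c_i\delta_{\mu_i}$ must gain two sign changes per atom, which forces $c_iG_u(\mu_i)<0$ for each atom. Choose small disjoint intervals around these $\mu_i$ and around the zeros of $G_u$. For $s$ near $u$, the function $G_s$ has the sign of $G_u$ at their endpoints. For $s$ just below $u$, we also have $c_iG_s(\mu_i)>0$. By (2), the old zeros therefore pass continuously through $s=u$, and exactly two new zeros are born at each $\mu_i$. We let $i$ own the interval between them. The pieces of a divided interval keep its owner.

**Definition 2.4.** The *forest of $G$* has $l$ ordered roots and non-root vertices $1,\dots,n$. The parent of $i$ is the owner of the sign interval of $G_{v_i}$ containing $\mu_i$. Siblings are ordered by the positions of their pairs of zeros.

Organizing the zeros of a heat flow into a tree goes back to Witkin [15]. Here the pairs of zeros nest like parentheses, and each zero born at $\mu_i$ separates an interval owned by $i$ from one owned by its parent. A child has smaller variance than its parent and a coefficient of the opposite sign. The sign intervals at any time correspond bijectively to the positions at which a new leaf could be attached.

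**Lemma 2.5.** *Let $G$ and $\widetilde G$ be extremal. Suppose that $\widetilde G$ arises from $G$ by a sufficiently small change in $(b,c,\mu,v)$, and possibly by adding terms of much smaller variance. Then the forest of $\widetilde G$, with any added vertices deleted, is the forest of $G$.*

*Proof.* For each $u$, the signs at the endpoints chosen above persist for $\widetilde G_s$ when $s$ is in a fixed small neighborhood of $u$. No zero crosses these endpoints, so the new pairs take the same positions among the old zeros. □

We will need to rule out cancellation between nearby components. The next lemma shows that such cancellation requires a parent and its child.

**Lemma 2.6.** *Let $G$ be extremal and $s<u<v_0$. If no vertex of $B=\{i:s<v_i\le u\}$ is the parent of another, then*
$$\|G_s\|_1\ge\sum_{i\in B}|c_i|-\|G_u\|_1 .$$

*Proof.* For $s\le t\le u$, let $Q(t)$ be the integral of $|G_t|$ over the sign intervals owned by $B$, minus its integral over the others. Then $Q(u)=-\|G_u\|_1$ and $Q(s)\le\|G_s\|_1$.

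Away from the $v_i$ we have $-\partial_tG_t=\frac12G_t''$. As $t$ decreases, each zero $z$ therefore reduces the integral of $|G_t|$ on both adjacent intervals at the rate $\frac12|G_t'(z)|$. At most one of these two intervals is owned by $B$, so $Q$ does not decrease.

As $t$ approaches $v_i$ from below, the interval owned by $i$ shrinks to $\mu_i$. Near $\mu_i$ but outside this interval, the new Gaussian is outweighed by the other terms, which are bounded there. Its mass outside the interval thus tends to zero. Hence each $i\in B$ contributes a jump of $|c_i|$ to $Q$, and the bound follows. □

## 3. Limits of Extremal Combinations

In this section, we show that extremal combinations cannot degenerate while each child stays narrower than its parent. All quantities here are sequences. We suppress the index and pass to subsequences freely.

A *Hermite functional* of multiplicity $w=\sum w_\alpha$, at distinct points $y_1,\dots,y_q\in\mathbb C$, is a functional
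$$f\mapsto\sum_{\alpha=1}^q\sum_{j<w_\alpha}p_{\alpha j}\frac{f^{(j)}(y_\alpha)}{j!}.\tag{3}$$
If some $p_{\alpha j}\ne0$, its order is less than $w$, by Hermite interpolation. From far away, a group of Gaussians resembles a Hermite functional at one point.

**Definition 3.1.** A sequence of functionals $G$ has *multiplicity $w$ at scale $r>0$ around $y$* if the numbers $g_j=G\big((x-y)^j/r^j\big)$ satisfy $\max_{i<w}|g_i|>0$ and $g_j=O(\max_{i<w}|g_i|)$ for each $j$. We call $\max_{i<w}|g_i|$ its *norm* at this scale.

In particular, such a sequence has $\operatorname{ord}G<w$. The next three lemmas are proved in Appendix A.

**Lemma 3.2.** *Suppose that $G_1,\dots,G_q$ have multiplicities $w_1,\dots,w_q$ at scale $r$ around $y_1,\dots,y_q\in\mathbb C$, and that $|y_\alpha-y_\beta|/r\to\infty$ for $\alpha\ne\beta$. Then, along a subsequence, their sum has multiplicity $\sum w_\alpha$ at scale $r+\max_\alpha|y_\alpha-y_1|$ around $y_1$.*

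**Lemma 3.3.** *A sequence of combinations (1) with bounded means and variances has multiplicity $2n+l$ at scale $1$ around $0$. If $l=0$, it has multiplicity $2n-1$.*

**Lemma 3.4.** *Let $G'$ be a sum as in Lemma 3.2, with $r=1$ and $w=\sum w_\alpha$. Let $R\to+\infty$, and let $c,\mu$ be arbitrary. Along a subsequence,*
$$\operatorname{ord}(G'+c\,\varphi_{\mu,-R^2})\le w+q.$$
*If the functionals, centers, $c$, and $\mu$ are real, the order is at most $w+1$.*

Given a sequence of combinations, we may assume that each difference of means is bounded or tends to infinity in absolute value, where the $\rho_h$ are treated as having mean $0$. We call the classes of terms at bounded distance *clusters*.

For a plane forest $T$ with $l$ ordered roots and non-root vertices labeled $1,\dots,n$, let
$$C_T=\{v\in\mathbb R^n: v_i<v_{\mathrm{parent}(i)}\text{ for all }i\},$$
where every root has variance $v_0$. This set is open and convex.

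**Proposition 3.5.** *Consider a sequence of extremal combinations with forest $T$ and $b_1=1$, whose variances converge in $C_T$. Along a subsequence, the parameters converge to those of an extremal combination with forest $T$.*

*Proof.* If there are $q$ clusters, Lemma 3.3 gives them total multiplicity $2n+l-(q-1)=D+2-q$. By Lemma 3.2, $D<D+2-q$. So $q=1$, and the means are bounded.

Rescale so that the largest coefficient has absolute value $1$, and pass to a limit $G^*$, merging any nodes that coincide. We claim that some coefficient survives the merging. This is clear if some $b_h$ has a nonzero limit. Otherwise, let $v^*$ be the largest limiting variance among the nodes with $\lim c_i\neq0$. Choose $s<v^*<u<v_0$ so that $[s,u]$ contains no other limiting variance. Then $\|G_u\|_1\to0$. Since the limiting variances lie in $C_T$, a parent and child cannot both have limiting variance $v^*$. Lemma 2.6 now gives $\|G^*_s\|_1>0$, proving the claim.

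Since $\operatorname{ord}G^*\ge D$, Lemma 2.2 shows that no nodes merged and no coefficient vanished. We may thus restore $b_1=1$. The forest of $G^*$ is $T$ by Lemma 2.5. □

## 4. Quadrature with Unequal Variances

In this section, we prove that the forest and the variances form a complete set of invariants. Formal negative variances and the implicit function theorem are also used in the construction of [8]. Proposition 3.5 is what allows us to find every solution, for every choice of variances.

**Theorem 4.1.** *For every forest $T$ and every $v\in C_T$, there is exactly one extremal combination with forest $T$, variances $v$, and $b_1=1$. Its means and coefficients are real-analytic functions of $v$.*

*Proof.* We induct on $n$. For $n=0$, there are $l-1$ homogeneous linear equations in $l$ coefficients. A nonzero solution exists. It is unique up to scaling, since two independent solutions would give a combination of order at least $l$. Now let $n\ge1$.

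*Step 1: The number of solutions is constant on $C_T$.* We are solving the $D$ equations $M_0(G)=\dots=M_{D-1}(G)=0$ in the $D$ unknowns $b_2,\dots,b_l,c_i,\mu_i$. At an extremal $G$, a vector in the kernel of the Jacobian gives an expression $H$ as in Lemma 2.2, with $\operatorname{ord}H\ge D$ and no $\rho_1$ term. Subtracting a suitable multiple of $G$ raises the order above $D$, so the difference has all coefficients zero. The $\rho_1$ term shows that the multiple is zero. Since every $c_i\ne0$, the kernel vector is zero.

The Jacobian is therefore invertible. By Lemma 2.5 and Proposition 3.5, the solutions with forest $T$ project to $C_T$ by a proper local analytic diffeomorphism. Since $C_T$ is connected, all fibers have the same size, and it suffices to find one fiber of size one.

Relabel so that $n$ is a leaf, and delete it to obtain $T'$. Fix $v'\in C_{T'}$ with distinct entries. After adding a constant, we may assume that these entries and $v_0$ are positive. Take $v_n=-R^2$ with $R$ large, and write
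$$G=G'-\gamma\epsilon^{D-2}\varphi_{Ry,-R^2},\qquad\epsilon=1/R.$$
We have $M_j(\varphi_{Ry,-R^2})=R^j\mathrm{He}_j(y)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Our equations become
$$M_j(G')=\gamma\epsilon^{D-2-j}\mathrm{He}_j(y)\quad(0\le j\le D-2),\qquad \epsilon M_{D-1}(G')=\gamma\,\mathrm{He}_{D-1}(y).\tag{4}$$
Recall that $\mathrm{He}_{D-1}$ has $D-1$ simple real zeros, none shared with $\mathrm{He}_{D-2}$.

*Step 2: Branches of solutions.* At $\epsilon=0$, we solve (4) by choosing an extremal $G^*$ with variances $v'$, a zero $y^*$ of $\mathrm{He}_{D-1}$, and $\gamma^*=M_{D-2}(G^*)/\mathrm{He}_{D-2}(y^*)\ne0$. The Jacobian there is block triangular. The block for $G'$ is invertible by Step 1, and the block for $(\gamma,y)$ has determinant $\gamma^*\mathrm{He}_{D-2}(y^*)\mathrm{He}'_{D-1}(y^*)\neq0$. So each pair $(G^*,y^*)$ continues to a unique nearby solution for small $\epsilon$.

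*Step 3: There are no other solutions.* Take a sequence of solutions with $\epsilon\to0$. If $G'$ has $q$ clusters, their total multiplicity is $D-q$. Lemma 3.4 gives $D\le D-q+1$, so the means of $G'$ are bounded. Rescale $G$ so that the largest coefficient of $G'$ has absolute value $1$. Along a subsequence, $G'$ converges to a combination $G^*$, whose nodes are distinct because the entries of $v'$ are.

For $j\le D-3$ and real $y$, we have $|\mathrm{He}_j(y)|\le C(|\mathrm{He}_{D-2}(y)|+|\mathrm{He}_{D-1}(y)|)$ for a constant $C$. Hence (4) gives $M_j(G')=O(\epsilon)$ for these $j$. Thus $G^*$ is extremal, so its coefficient of $\rho_1$ and its moment $M_{D-2}$ are nonzero. Dividing the last two equations of (4) gives $\mathrm{He}_{D-1}(y)/\mathrm{He}_{D-2}(y)\to0$. After restoring $b_1=1$, a subsequence therefore converges to a starting point from Step 2, and eventually lies on its branch.

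*Step 4: The forest on each branch.* By Lemma 2.5, the forest on the branch of $(G^*,y^*)$ is that of $G^*$ with the leaf $n$ attached. To locate the leaf, apply Taylor's theorem to $G_{-R^2}=G'*\varphi_{0,R^2}$. By (4) and the Christoffel–Darboux formula [16],
$$\frac{R^{D-1}G_{-R^2}(Rx)}{\varphi_{0,1}(x)}\longrightarrow\gamma^*\sum_{j=0}^{D-2}\frac{\mathrm{He}_j(y^*)\mathrm{He}_j(x)}{j!}=\frac{\gamma^*\,\mathrm{He}_{D-2}(y^*)}{(D-2)!}\cdot\frac{\mathrm{He}_{D-1}(x)}{x-y^*}$$
locally uniformly. The $D-2$ zeros of $G_{-R^2}$, divided by $R$, thus converge to the zeros of $\mathrm{He}_{D-1}$ other than $y^*$. If $y^*$ is the $j$th zero from the left, the leaf is attached in the $j$th sign interval.

By induction, exactly one $G^*$ has forest $T'$, and exactly one $y^*$ then gives $T$. So the fiber has size one for large $R$. □

## 5. Pairs of Mixtures

In this section, we apply Theorem 4.1 with the $\lambda_h$ equal to point masses. We give pairs of mixtures the topology of their parameters, up to relabeling.

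**Theorem 5.1.** *Every extremal pair has $2k$ distinct components, one of which is strictly widest. Recording the tree, the variances, and the mean of the root is a homeomorphism from the space of unordered extremal pairs onto the space of triples described in Section 1. In particular, this space has*
$$\frac1{2k-1}\binom{2k-1}{k}^2$$
*connected components, each homeomorphic to $\mathbb R^{2k+1}$.*

*Proof.* Let $F,F'$ be an extremal pair. Suppose that $F-F'$ has $N\le2k$ distinct components with nonzero coefficients, of which $l$ have the largest variance. Lemma 2.2 gives $4k-2\le2N-l-1$. Hence $N=2k$ and $l=1$, and $F-F'$ is extremal. Its coefficients alternate in sign with depth, so its tree has $k$ vertices of each parity.

Conversely, Theorem 4.1 assigns to each triple an extremal combination, unique up to scaling. It has $k$ coefficients of each sign and total mass zero, so it is a multiple of $F-F'$ for a unique unordered pair. Changing the mean and variance of the root amounts to shifting all means and variances. Continuity in both directions thus follows from Theorem 4.1 and Lemma 2.5. For each tree, the triples form an open convex subset of $\mathbb R^{2k+1}$.

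Finally, let $E(x,y)$ count plane trees by their vertices of even and odd depth. Then $E=x/(1-y/(1-E))$, and Lagrange inversion gives
$$[x^ky^k]E=\frac1k\binom{2k-1}{k}\binom{2k-2}{k-1}=\frac1{2k-1}\binom{2k-1}{k}^2.\qquad\square$$

Reflecting a pair about the mean of its root reverses the order of all siblings. By uniqueness, all the means are equal exactly when this reversal fixes the labeled tree, that is, when the tree is a path.

**Corollary 5.2.** *Prescribe $2k$ distinct positive variances, $k$ for each mixture. Let $e_j=1$ if the $(j+1)$st largest belongs to the same mixture as the largest, and $e_j=0$ otherwise. Up to translation, exactly $\prod_{j=1}^{2k-1}(j-e_j)$ extremal pairs have these variances.*

*Proof.* Build the tree by attaching leaves in decreasing order of variance. A vertex with $d$ children offers $d+1$ positions. A tree with $j$ vertices therefore offers $j$ positions at its even vertices and $j-1$ at its odd vertices. □

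**Corollary 5.3.** *For $k\ge2$, the mixtures of $k$ Gaussians that are not determined by their first $4k-3$ moments form a semialgebraic set of dimension exactly $2k+1$.*

*Proof.* Theorem 5.1 gives the upper bound. For the lower bound, let the root have $k$ children of equal variance, one of which has $k-1$ children. Let $F'$ be the mixture of odd depth. After this common variance is subtracted, a nonzero tangent vector at $F'$ gives a nonzero Hermite functional of multiplicity $3k$. Its order is at most $3k-1\le4k-3$. So a tangent vector to the cell that fixes $F$ also fixes $F'$, and $(F,F')\mapsto F$ is an immersion at this point. □

**Theorem 5.4.** *Fix $v_1,\dots,v_k>0$, with the largest value occurring exactly $a$ times. Among mixtures $\sum p_i\varphi_{\mu_i,v_i}$, the first $4k-2a-1$ moments always determine the distribution, and the first $4k-2a-2$ do not.*

*Proof.* A nonzero difference of two such mixtures has the form (1) with $l\le2a$ and $n\le2k-2a$. By Lemma 2.2, its order is at most $4k-2a-1$.

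For sharpness, take $2a$ roots with the largest variance and distinct means. Give each of the first two roots $k-a$ children carrying the remaining variances. Theorem 4.1 gives a combination of order $4k-2a-1$ with this forest. The roots alternate in sign, so its positive and negative parts each have the variances $v_1,\dots,v_k$. Normalizing these parts gives the two mixtures. □

## 6. Counting Solutions with Known Variances

In this section, we fix variances $v_1,\dots,v_k$ and data $m_0=1,m_1,\dots,m_{2k-1}$, and count the solutions $(c,\mu)$ of
$$\sum_{i=1}^kc_iM_j(\varphi_{\mu_i,v_i})=m_j,\qquad0\le j\le2k-1.\tag{5}$$
For real data and variances, let $\widetilde m_j/j!$ be the coefficient of $t^j$ in $e^{-v_{\max}t^2/2}\sum_i m_it^i/i!$. *Generic* means outside a proper algebraic subset.

**Theorem 6.1.** *(a) Suppose that the data are real, the $v_i$ are distinct and positive, and $(\widetilde m_{i+j})_{0\le i,j<k}$ is positive definite. Then (5) has exactly $(2k-1)!!$ real solutions, and exactly $k!$ of them have all $c_i>0$.*

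*(b) For generic variances and data, (5) has exactly $(2k+1)^{k-1}$ complex solutions.*

For example, let $k=2$ and $m_1=0$, and put $c=c_1$ and $L=m_2-cv_1-(1-c)v_2$. Eliminating the means gives the quintic
$$L\big((2c-1)L+3c(1-c)(v_2-v_1)\big)^2=m_3^2\,c(1-c).$$
Here the positivity hypothesis says that $m_2>v_{\max}$.

*Proof of (a).* Positive definiteness persists when $v_{\max}$ is replaced by a slightly larger $v_0$. Classical Gaussian quadrature [16] then gives a probability measure $\lambda_1$ on $k$ points such that $\rho_1$ has moments $m_0,\dots,m_{2k-1}$. The real solutions of (5) are exactly the extremal combinations $\rho_1-\sum c_i\varphi_{\mu_i,v_i}$. By Theorem 4.1, they correspond to the trees $T$ with $v\in C_T$. Attaching leaves in decreasing order of variance gives $1\cdot3\cdots(2k-1)$ trees. All $c_i$ are positive exactly when every non-root vertex is a child of the root, which happens for $k!$ trees. □

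For (b), we may also let $m_0$ vary, since (5) is linear in $(c,m)$. By Lemma 2.2, the Jacobian of (5) is not identically zero. So for generic $(v,m)$ there is a fixed number $N_k$ of solutions, all simple and with every $c_i\neq0$. Put $N_0=1$.

We will shrink the variances to zero, so that the components gather into clusters. Two lemmas, proved in Appendix A, count the shapes of a cluster and the positions of the clusters.

Call $v\in\mathbb C^r$ *regular* if, for each nonempty $I\subseteq\{1,\dots,r\}$, every sum $\sum_{i\in I}c_i\varphi_{\mu_i,v_i}$ with complex means and coefficients not all zero has order at most $2|I|-2$. For fixed regular $v$, a sequence of such sums with bounded means has multiplicity $2|I|-1$ at scale $1$, by compactness.

**Lemma 6.2.** *A generic $v\in\mathbb C^r$ is regular. For generic $v$ and any $p\neq0$, the equations*
$$M_0(B)=\dots=M_{2r-3}(B)=0,\qquad M_{2r-2}(B)=p$$
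*on $B=\sum_{i=1}^rc_i\varphi_{\mu_i,v_i}$ with $\mu_1=0$ have exactly $N_{r-1}$ solutions, counted with multiplicity.*

**Lemma 6.3.** *Let $w_1,\dots,w_q\ge1$ satisfy $\sum(w_\alpha+1)=2k$. For generic $m$, exactly $q!\prod w_\alpha$ choices of $(y,p)$ give the functional (3) the moments $m_0,\dots,m_{2k-1}$. These solutions are simple and have all $p_{\alpha j}\neq0$.*

*Proof of Theorem 6.1(b).* Fix generic $(v,m)$. For small $\epsilon>0$, the system with variances $\epsilon^2v$ has $N_k$ simple solutions, all with nonzero coefficients. Regard $m$ as a functional whose higher moments are zero.

Take a sequence of solutions $G$ with $\epsilon\to0$. Partition the indices into blocks $I_1,\dots,I_q$ by the relation $\mu_i-\mu_j=O(\epsilon)$, and let $y_\alpha$ be the mean of the first index in $I_\alpha$. The block $I_\alpha$ has multiplicity $w_\alpha=2|I_\alpha|-1$ at scale $\epsilon$ around $y_\alpha$.

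We claim that the $y_\alpha$ have distinct finite limits. Suppose that the bounded ones have $q'$ distinct limits, and that their blocks have total multiplicity $w'$. Combine blocks with a common limit by Lemma 3.2. Subtract $m$ from the sum of the bounded blocks, and divide by the largest of $1$ and the norms of the combined blocks at scale $1$. The limit is $L-\gamma m$, where $(L,\gamma)\ne0$ and $L$ is a Hermite functional of multiplicity $w'$ at $q'$ points.

If $q'<q$, then $w'+q'\le2k-1$. Such functionals $L$ depend on only $w'+q'$ parameters, so none has the generic moments $m_0,\dots,m_{w'+q'}$. Hence $\operatorname{ord}(L-\gamma m)\le w'+q'$, and the bounded part of $G-m$ has multiplicity $w'+q'+1$. Group the unbounded blocks by bounded distance, and apply Lemma 3.2 within and then between the groups. This gives $\operatorname{ord}(G-m)\le2k-q+q'<2k$, contradicting (5). So $q'=q$.

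Now $\operatorname{ord}(L-\gamma m)\ge2k$, which forces $\gamma\ne0$. Thus the $y_\alpha$, together with the moments $p_{\alpha j}$ of the blocks about $y_\alpha$ for $j<w_\alpha$, converge to a solution from Lemma 6.3. Put
$$B_\alpha=\epsilon^{w_\alpha-1}\sum_{i\in I_\alpha}c_i\varphi_{(\mu_i-y_\alpha)/\epsilon,\,v_i}.$$
For $\epsilon\neq0$, our equations are equivalent to the following square system in $y$, $p$, and the parameters of the $B_\alpha$:
$$M_j(B_\alpha)=\epsilon^{w_\alpha-1-j}p_{\alpha j}\qquad(j<w_\alpha),\tag{6}$$
$$\sum_\alpha\Big(\sum_{j<w_\alpha}p_{\alpha j}\frac{f^{(j)}(y_\alpha)}{j!}+\sum_{j\ge w_\alpha}\epsilon^{j-w_\alpha+1}M_j(B_\alpha)\frac{f^{(j)}(y_\alpha)}{j!}\Big)=m(f)\qquad(\deg f<2k).\tag{7}$$
The means of $B_\alpha$ are bounded by construction, and its coefficients are bounded by (6) and regularity. So a subsequence converges to a solution of (6) and (7) at $\epsilon=0$.

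At $\epsilon=0$, equation (7) is the system of Lemma 6.3, and (6) consists of the systems of Lemma 6.2. There are therefore $q!\prod_\alpha w_\alpha N_{|I_\alpha|-1}$ solutions with multiplicity, all isolated. Isolated solutions of a square complex system persist under perturbation with the same total multiplicity. Different partitions give different solutions for small $\epsilon$, and we have shown that every solution arises from some partition. Summing over the set partitions $\pi$ of $\{1,\dots,k\}$ gives
$$N_k=\sum_\pi|\pi|!\prod_{I\in\pi}(2|I|-1)N_{|I|-1}.$$
This recurrence determines the $N_k$, and is equivalent to
$$\sum_{k\ge0}N_k\frac{z^k}{k!}=\Big(1-\sum_{r\ge1}(2r-1)N_{r-1}\frac{z^r}{r!}\Big)^{-1}.$$
Let $Y=e^{zY^2}$. Lagrange inversion gives $Y^s=\sum_{k\ge0}s(2k+s)^{k-1}z^k/k!$. The cases $s=1$ and $s=-1$ show that $N_k=(2k+1)^{k-1}$ satisfies the recurrence. □

## 7. Future Work

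Theorem 4.1 shows that a solution can be followed along any segment in $C_T$ without meeting a singularity. A bound on the condition number along such segments would turn this into an algorithm with a running time guarantee. We also do not know how many real solutions (5) can have when the positivity condition fails.

Mixtures of $k$ uniform distributions, with overlaps allowed, also require $4k-2$ moments [4]. Our proof depends on the heat equation, and it would be interesting to classify their extremal pairs as well.

## A. Proofs of Results

We use three direct consequences of Definition 3.1.

1. Multiplicity $w$ at scale $r$ is preserved by moving the center by $O(r)$, by changing the scale by a bounded factor, and by enlarging the scale.
2. When viewed at a scale $R$ with $R/r\to\infty$ and divided by its norm there, a sequence of multiplicity $w$ converges along a subsequence to a nonzero Hermite functional of multiplicity $w$ at one point.
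3. If a rescaled and normalized sequence converges, moment by moment, to a functional of order less than $w$, then it has multiplicity $w$ at that scale.

*Proof of Lemma 3.2.* We induct on $q$, the case $q=1$ being trivial. Let $R=\max|y_\alpha-y_1|$, and group the indices by the limit of $(y_\alpha-y_1)/R$. There are at least two groups. By induction, the sum over each group has the total multiplicity of that group at a scale $o(R)$. Rescale by $R$ and divide by the largest norm of a group. The whole sum converges to a nonzero Hermite functional of multiplicity $\sum w_\alpha$, whose order is less than $\sum w_\alpha$. □

*Proof of Lemma 3.3.* Let $w$ be the claimed multiplicity. Adding a constant to the variances changes the moments by a fixed unitriangular transformation, so we may assume that all variances are at least $1$. Normalize the coefficient vector to have length $1$. The parameters $\theta$ then lie in a bounded semialgebraic set $K$. By Lemma 2.2, each corresponding function is nonzero and has at most $w-1$ sign changes.

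If the required bound fails for some $j$, then
$$\Big\{(\theta,\eta)\in K\times(0,1):\sum_{i<w}M_i^2<\eta M_j^2\Big\}$$
has a limit point with $\eta=0$. The curve selection lemma [17] says that every point in the closure of a semialgebraic set is the initial point of a real-analytic arc that otherwise lies in the set. Let $f_\epsilon$ be the function (1) along such an arc.

Expand $f_\epsilon=\sum_p\epsilon^pf^{[p]}$. Each $f^{[p]}$ is a finite sum of multiples of derivatives of Gaussians, and moments can be taken term by term. Let $f^{[p]}$ be the first nonzero term. It is the pointwise limit of $\epsilon^{-p}f_\epsilon$, so it has at most $w-1$ sign changes. Hence $M_i(f^{[p]})\ne0$ for some $i<w$. Since $M_j(f_\epsilon)=O(\epsilon^p)$, this contradicts $\eta\to0$. □

*Proof of Lemma 3.4.* By Lemma 3.2 and translation, we may assume that $c\neq0$ and $\mu=0$. Let $A$ be the sum of $c\varphi_{0,-R^2}$ and those $G_\alpha$ with $y_\alpha=O(R)$. Suppose that these $G_\alpha$ have total multiplicity $w'$, and that their rescaled centers $y_\alpha/R$ have $q'$ distinct limits. As in the proof of Lemma 3.2, after rescaling by $R$ and normalizing, $A$ converges to
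$$L+c^*E,\qquad E=\varphi_{0,-1},\qquad(L,c^*)\ne0,$$
where $L$ is a Hermite functional of multiplicity $w'$ at $q'$ points.

We claim that this limit has order at most $w'+q'$, and at most $w'+1$ in the real case. Both bounds are clear if $c^*=0$ or $L=0$, so assume otherwise.

In the real case, $L$ is a limit of signed measures with $w'$ atoms. So $L*\varphi_{0,1}$ has at most $w'-1$ sign changes, and $L*\varphi_{0,1}+c^*\delta_0$ has at most $w'+1$. Fact 2.1 gives the claim.

In general, let $W$ be the monic polynomial of degree $w'$ vanishing at the points of $L$ with their multiplicities. Let $\omega$ be its monic squarefree part. Since $L$ kills all multiples of $W$, an order greater than $w'+q'$ would give $E(x^aW)=0$ for $a\le q'$. The identity $E(xf)=-E(f')$ gives
$$E(x^{a+1}\omega W)=-E\big((x^a\omega W)'\big),$$
and $(x^a\omega W)'$ is $W$ times a polynomial of degree less than $a+q'$. By induction, $E$ kills every multiple of $W$. This is impossible: $E(f)=\int f(ix)\varphi_{0,1}(x)\,dx$, and some multiple $f$ of $W$ has $f(ix)=|W(ix)|^2$ for real $x$.

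Thus $A$ has multiplicity $w'+q'+1$ at scale $R$, or $w'+2$ in the real case. Group the remaining $G_\alpha$ by the relation $y_\alpha-y_\beta=O(R)$. Apply Lemma 3.2 within each group, and then at scale $R$ to the groups together with $A$. □

*Proof of Lemma 6.2.* We prove generic regularity by induction on $r$, the case $r=1$ being clear. The irregular vectors form a constructible set, so if the claim failed, they would contain a nonempty Zariski open set. The conditions for proper subsets $I$ hold generically by induction. We could therefore fix a regular $v'\in\mathbb C^{r-1}$ such that, for all large $R$, some sum with variances $(v',-R^2)$ and all coefficients nonzero has order at least $2r-1$. If its first $r-1$ terms form $q$ clusters, their total multiplicity is $2r-2-q$. Lemma 3.4 bounds the order by $2r-2$, a contradiction.

The count is clear for $r=1$, so let $r\ge2$. By regularity, every solution of $M_0(B)=\dots=M_{2r-3}(B)=0$ with $c\neq0$ has $c_1\ne0$ and $M_{2r-2}(B)\ne0$. Rescaling $c$ thus identifies our system, including multiplicities, with the one whose last equation is $c_1=-1$. This is (5) for the $r-1$ variances $v_2,\dots,v_r$, with data $m^*$ given by the moments of $\varphi_{0,v_1}$.

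It suffices to show that solutions stay bounded as the data $m$ tend to $m^*$. The fiber over $m^*$ is then a compact affine variety, hence finite, and all $N_{r-1}$ solutions for nearby generic data lie near it.

Extend $m$ to a functional by giving it the higher moments of $\varphi_{0,v_1}$. Then $\sum_{i\ge2}c_i\varphi_{\mu_i,v_i}-m$ has order at least $2r-2$. Discard terms with zero coefficient, and treat $m$ as a term with mean $0$. Suppose that $r'$ terms remain, in $q$ clusters. By regularity and compactness, a cluster of $s$ terms has multiplicity $2s-1$. This includes the cluster containing $m$, since $m\to\varphi_{0,v_1}$. Lemma 3.2 gives $2r-2<2r'-q$, so $r'=r$ and $q=1$. Hence the means are bounded. If $c$ were unbounded, dividing by its norm and taking a limit would give a sum of $r-1$ terms, with coefficients not all zero, of order at least $2r-2$. This contradicts regularity. □

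*Proof of Lemma 6.3.* Regard $m$ as a functional on polynomials of degree less than $2k$, and put $W_y=\prod(x-y_\alpha)^{w_\alpha}$. For distinct $y_\alpha$, suitable coefficients $p_{\alpha j}$ exist if and only if
$$m(x^aW_y)=0\qquad(0\le a<q),$$
and they are then unique. Homogenizing gives $q$ equations of multidegree $(w_1,\dots,w_q)$ on $(\mathbb P^1)^q$. At every point of $(\mathbb P^1)^q$, the polynomial $W_y$ is nonzero, so the equations impose $q$ independent linear conditions on $m$. The pairs $(y,m)$ satisfying them therefore form a vector bundle over $(\mathbb P^1)^q$, of total dimension $2k$.

For generic $m$, the solutions are thus finite and reduced, and they avoid the diagonals and the points at infinity. The multihomogeneous Bézout theorem counts them as $q!\prod w_\alpha$. Finally, $(y,p)\mapsto m$ is a dominant polynomial map between spaces of dimension $2k$. Its generic fiber is therefore simple and avoids the hyperplanes $p_{\alpha j}=0$. □
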